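# Mistake Bounds from Sample Bounds for Halfspaces with a Margin in Any Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the $p$-norms, Servedio's boosting-based algorithms for learning linear threshold functions have sample bounds close to the mistake bounds of Perceptron and Winnow. We determine how much of this correspondence survives in an arbitrary norm. Every class of linear threshold functions over $\Re^n$ with margin $\gamma$ in some norm can be learned with $n\log(1+1/\gamma)$ mistakes. We show that bounded PAC sample complexity always improves this bound by a power of $n$, and that the optimal exponent of $n$ is $1-(1+o(1))\gamma$ as $\gamma\to0$. The exponent is discontinuous: it is at most $2/3$ for $\gamma>1/3$ and at least $0.67$ for $\gamma<1/3$. If the fat-shattering dimension is bounded, as in the analysis of boosting, the exponent is at most $2/3$ at every fixed margin. The lower bounds use a coded caching scheme to compress the examples polynomially further than random projection does.

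## 1 INTRODUCTION

A basic question in learning theory is how much harder online learning is than PAC learning. For linear threshold functions with a margin, the familiar examples suggest that it is hardly harder at all. Servedio [19] showed that boosting a simple weak learner gives, for every $2\le p\le\infty$, a sample bound of nearly the same form as the mistake bound of the online $p$-norm algorithm [10]. He contrasted both with algorithms based on linear programming, whose bounds depend mainly on the dimension $n$.

The boosting argument uses little about the $p$-norms, and neither does linear programming. We therefore consider a class with margin $\gamma$ in an arbitrary norm, and ask whether a small sample complexity forces a mistake bound better than the generic $n\log(1+1/\gamma)$.

It does. If the VC dimension is $V$ and $\gamma>1/(2m+1)$ for a positive integer $m$, then the optimal mistake bound is

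$$O_{\gamma,m}\Big(\big(\sqrt V\,n\log n\big)^{1-1/(2m+1)}\Big).$$

In the other direction, we construct classes of VC dimension 1 and margin $\gamma$ which force $\Omega_\gamma(n^{1-\gamma-O(\gamma/\log(1/\gamma))})$ mistakes. Thus for classes of bounded VC dimension the worst-case mistake bound is

$$n^{1-(1+o(1))\gamma},$$

where first $n\to\infty$ and then $\gamma\to0$. For a fixed margin our upper and lower exponents do not coincide, but they are close enough to show that the true exponent jumps at $\gamma=1/3$. All of our bounds concern the number of mistakes, with no restriction on running time.

Section 2 gives definitions and the known results that we use. In Section 3 we place a mistake tree in a convenient Euclidean position, and deduce the exponent $2/3$ under a fat-shattering hypothesis. Section 4 proves the main upper bound and Section 5 proves the lower bounds. Section 6 compares them and gives consequences for approximate rank.

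### 1.1 RELATED WORK

Littlestone [12] characterized the optimal mistake bound by the depth of a mistake tree, and Maass and Turán [13] obtained mistake bounds for halfspaces from linear programming. For the Euclidean norm, the Perceptron bound limits the depth of a tree in terms of the margin alone; see [9] for a recent use of this connection.

In general norms, online linear prediction is governed by martingale type [21]. The sample complexity of margin classification in Banach spaces was recently studied by Ashlagi, Livni, Moran and Waknine [4]. James's nonreflexive space of type 2 [11] separates the two models in infinite dimension.

In finite dimension, Alon, Lee, Shraibman and Vempala [2] showed that the greater-than matrix on $2^d$ points has approximate rank $O(d^3)$. This gives classes of VC dimension 1 and constant margin which force $\Omega(n^{1/3})$ mistakes. We know of no earlier $o(n)$ upper bound for such classes.

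Two of our tools have precedents elsewhere. The decomposition in Lemma 5 is in the spirit of entropy-efficient decompositions of measures [7]. The design in Lemma 11 is a tensor power of the coded caching scheme of Maddah-Ali and Niesen [14]. Related product constructions appear in [3, 5], and their connection with caching is due to [20].

## 2 PRELIMINARIES

We write $|z|$ for the Euclidean norm. Logarithms and entropies are to base 2, and $C,c,C_0,C_1$ are positive absolute constants.

Sets $U,X\subseteq\Re^n$ of targets and examples form a *bounded pair* if $|u\cdot x|\le1$ for all $u\in U$ and $x\in X$. The pair has *margin* $\gamma\in(0,1]$ if also $|u\cdot x|\ge\gamma$ for all $u$ and $x$. Its concept class consists of the functions $x\mapsto\mathrm{sign}(u\cdot x)$ on $X$.

A pair is bounded if $X$ lies in the unit ball of a norm and $U$ lies in the dual ball. Conversely, every bounded pair arises in this way after degenerate directions are discarded. For the $p$-norm, $\gamma$ plays the role of $\delta_{u,X}/(\|u\|_q\|X\|_p)$ in [19].

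### 2.1 PAC LEARNING

Let $V$ be the VC dimension of the concept class. Up to constant factors, $V$ is the PAC sample complexity at constant accuracy and confidence [6]. By Sauer's lemma, the class induces at most $(N+1)^V$ labelings of any $N$ points.

The *fat-shattering dimension* $\mathrm{fat}_U(\xi)$ is the largest $N$ for which there are $x_1,\dots,x_N\in X$ and reals $a_1,\dots,a_N$ such that for every $y\in\{-1,1\}^N$ some $u\in U$ satisfies $y_i(u\cdot x_i-a_i)\ge\xi$ for all $i$.

This is the quantity that controls the algorithm of [19]. For a general pair, its weak learner returns a $w\in U$ which (nearly) maximizes $w\cdot z$, where $z$ is the weighted mean of the signed examples. The analysis of [19] then gives a sample bound of $\tilde O(\mathrm{fat}_{\mathrm{conv}(U)}(c\gamma)/\epsilon)$.

### 2.2 ONLINE LEARNING

In the online model an adversary presents examples $x\in X$, and reveals each label $y$ after the learner has predicted it. A single $u\in U$ must satisfy $y(u\cdot x)\ge\gamma$ on all trials. Let $M$ be the optimal deterministic mistake bound. It is defined for every bounded pair. For a pair with margin $\gamma$ it is the usual mistake bound of the concept class.

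A *$\gamma$-tree of depth $d$* consists of an example $x_s$ for each sign string $s$ of length less than $d$, and a target $u_\sigma$ for each $\sigma\in\{-1,1\}^d$, such that

$$\sigma_{t+1}(u_\sigma\cdot x_{\sigma_1\cdots\sigma_t})\ge\gamma\qquad(0\le t<d).$$

By Littlestone's argument [12], $M$ is the largest depth of such a tree. The $u_\sigma$ are $2\gamma$-separated points of the unit ball of the seminorm $\sup_{x\in X}|u\cdot x|$, so comparing volumes gives

$$M\le n\log(1+1/\gamma).\tag{1}$$

We define the *mistake exponent* $\alpha(\gamma)$ to be the infimum of the numbers $a$ such that $M=O_{\gamma,V}(n^a)$ for all pairs in $\Re^n$ with margin $\gamma$ and VC dimension $V$.

### 2.3 COVERING NUMBERS

For $B\subseteq\Re^n$ let $w(B)=E\sup_{x\in B}g\cdot x$, where $g$ is a standard Gaussian vector, and let $B^\circ$ be the polar of $B$. Proofs of the next two theorems can be found in [15]. The first is due to Figiel, Tomczak-Jaegermann and Pisier, and the second to Sudakov.

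**Theorem 1** *Every symmetric convex body in $\Re^n$ has an invertible linear image $B$ with $w(B)w(B^\circ)\le Cn\log 2n$.*

**Theorem 2** *For every $k>0$, a bounded set $B$ can be covered by at most $2^k$ Euclidean balls of radius $Cw(B)/\sqrt k$.*

The following theorem of Rudelson and Vershynin [18] is needed only for Theorem 6.

**Theorem 3** *Let $0<\xi<1/2$ and $0<\eta<1$. Suppose that a class of $[-1,1]$-valued functions on $N$ points has fat-shattering dimension $v\ge1$ at scale $c\eta\xi$. Then it has a $\xi$-cover in the supremum norm whose size has logarithm at most $Cv\log(N/v\xi)\log^\eta(2N/v)$.*

If $v=0$, a cover of size one exists.

## 3 A EUCLIDEAN PICTURE OF A MISTAKE TREE

Fix a bounded pair and a $\gamma$-tree of depth $d\ge1$. We will choose a random leaf and reveal it gradually, in such a way that the labels remain uncertain while the *difference* between the target's values on two nearby examples is always predictable. Each example can then be compared with a representative from a small set, on which the PAC hypothesis limits what there is to learn.

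Let

$$\Lambda=C_0\,\frac{n\log(2n/\gamma)}{d}$$

for a sufficiently large $C_0$. By (1) we have $\Lambda\ge1$.

**Lemma 4** *The vectors of the tree can be replaced, without changing any product $u_\sigma\cdot x_s$, by vectors with the following properties.*

*(a) Some set $\Omega$ of at least $2^{d/2}$ targets lies in a ball of radius $\sqrt d/2$.*

*(b) For each integer $k\ge1$, the examples can be partitioned into at most $2^k$ cells of diameter at most $\Lambda/\sqrt k$.*

**Proof:** Project the targets onto the span of the examples, and let $B=\mathrm{conv}\{\pm x_s\}$. Apply the linear map of Theorem 1 to the examples and its inverse transpose to the targets. The targets lie in $B^\circ$, so by Theorem 2 some ball of radius $R=Cw(B^\circ)/\sqrt{d/2}$ contains at least $2^{d/2}$ of them.

Now multiply the targets by $\sqrt d/(2R)$ and divide the examples by the same number. This gives (a). Theorem 2 applied to $B$ gives cells of diameter $O(w(B)w(B^\circ)/(d\sqrt k))$, which proves (b). ■

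For nonempty $W\subseteq\Omega$, let $c(W)$ and $R(W)$ be the center and radius of the smallest ball containing $W$. If $\emptyset\ne W'\subseteq W$, then

$$|c(W')-c(W)|^2\le R(W)^2-R(W')^2.\tag{2}$$

Indeed, $c(W')$ is a convex combination of points of $W'$ at distance exactly $R(W')$ from it. The corresponding average of their squared distances to $c(W)$ equals $R(W')^2+|c(W')-c(W)|^2$, and is at most $R(W)^2$.

Let $u=u_\sigma$ be uniform on $\Omega$, and write $y_t=\sigma_{t+1}$. Put $\delta=2^{-22}$. The binary entropy of $\delta$ is less than $1/100$.

**Lemma 5** *There are partitions $\mathcal W_0,\dots,\mathcal W_d$ of $\Omega$, each refining the previous one, such that $\sigma_1\cdots\sigma_t$ is constant on each part of $\mathcal W_t$ and the following hold. Here $W_t$ denotes the part of $\mathcal W_t$ containing $u$.*

*(a) $\sum_{t=0}^{d-1}H(y_t\mid W_t)\ge d/4$.*

*(b) For every part $W$ and every vector $z$,*

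$$\Pr\big[\,|(u-c(W))\cdot z|>5|z|\ \big|\ u\in W\big]\le\delta.$$

**Proof:** Let $\Phi(W)=\log|W|-R(W)^2$. Call $W$ *stable* if $\Phi(W')\le\Phi(W)+2$ for all nonempty $W'\subseteq W$.

If $W'$ witnesses that $W$ is unstable, split $W$ into $W'$ and $W\setminus W'$. With $p=|W'|/|W|$, the size-weighted average of $\Phi$ over the two pieces is at least

$$\Phi(W)+2p+(1-p)\log(1-p)\ge\Phi(W).$$

Hence any partition can be refined into stable parts without decreasing the expectation of $\Phi$.

Obtain $\mathcal W_0$ by refining $\{\Omega\}$ in this way. Obtain $\mathcal W_{t+1}$ by splitting the parts of $\mathcal W_t$ according to $y_t$ and refining again. Radii do not increase under splitting, so

$$E\,\Phi(W_{t+1})\ge E\,\Phi(W_t)-H(y_t\mid W_t).$$

We have $\Phi(\Omega)\ge d/4$, and $\Phi(W_d)=0$ because $W_d$ is a singleton. This proves (a).

For (b), let $W'=\{u\in W:(u-c(W))\cdot z>5|z|\}$ and suppose that it is nonempty. Since $c(W')\in\mathrm{conv}(W')$, we have $|c(W')-c(W)|\ge5$. By (2) and stability, $|W'|/|W|\le2^{2-25}$. The same bound applies with $-z$ in place of $z$. ■

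We will also use the following consequence of the fact that $W_{t+1}$ determines $(W_t,y_t)$. For any function $P$ of $u$ and any $t'<t''\le d$,

$$\sum_{t=t'}^{t''-1}I(y_t;P\mid W_t)\le\sum_{t=t'}^{t''-1}\big(H(P\mid W_t)-H(P\mid W_{t+1})\big)\le H(P\mid W_{t'}).\tag{3}$$

These tools already turn the sample bound of boosting into a mistake bound. The next theorem needs only a bounded pair, so it applies when $X$ and $U$ are the entire unit balls of dual norms.

**Theorem 6** *For every bounded pair in $\Re^n$, every $0<\gamma\le1$ and every $0<\eta<1$,*

$$M\le C\,\mathrm{fat}_U(c\eta\gamma)^{1/3}\left(\frac{n\log(2n/\gamma)}{\gamma}\right)^{2/3+\eta}.$$

**Proof:** Assume $d=M\ge1$, and let $F=\mathrm{fat}_U(c\eta\gamma)\ge1$. Apply Lemma 4(b) with $k=\lceil100\Lambda^2/\gamma^2\rceil$, and choose one representative from each cell. By Theorem 3, the values of $u$ on the representatives are approximated to within $\gamma/4$ by a cover element $P$ with $H(P)=O(Fk^{1+\eta})$.

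The part $W_t$ determines the current example $x$ and its representative $x^*$, and $|x-x^*|\le\gamma/10$. By Lemma 5(b), the number

$$P(x^*)+c(W_t)\cdot(x-x^*)$$

is within $3\gamma/4$ of $u\cdot x$ with probability at least $1-\delta$. In that event its sign is $y_t$. Thus $H(y_t\mid W_t,P)\le1/100$, and Lemma 5(a) and (3) give $d/4\le d/100+H(P)$.

Hence $d=O(F(\Lambda/\gamma)^{2+2\eta})$. Substituting for $\Lambda$ and solving for $d$ proves the theorem. ■

## 4 FROM VALUES TO SIGNS

We now assume that the pair has margin $\gamma$ and VC dimension $V$. This hypothesis controls only the signs of $u$ on the representatives. An example and its representative can have opposite signs, even though the difference of their values is predictable.

To overcome this we choose representatives at $m$ separated scales. We will show that the differences at these scales add up, and that boundedness forces some nonempty set of them nearly to cancel.

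### 4.1 REPRESENTATIVES AT SEVERAL SCALES

Suppose that $\Delta=(2m+1)\gamma-1$ is positive. Keep the notation of Section 3, and set

$$\theta=\frac{\Delta}{7m^2},\qquad\kappa=\left\lceil\frac{25m\Lambda^2}{\theta^2}\right\rceil,\qquad b=20mV\kappa,\qquad\ell_j=b^j\quad(0\le j\le m).$$

Note that $\theta<1$. For $1\le j\le m$, the *$j$-cells* are the cells of Lemma 4(b) with $k=\kappa\ell_{j-1}$.

A *node* is a pair $\nu=(t,W)$ with $0\le t<d$ and $W\in\mathcal W_t$. It determines a center $c_\nu=c(W)$ and an example $x_\nu=x_{\sigma_1\cdots\sigma_t}$. Let $\nu[j]$ be its ancestor at time $\ell_j\lfloor t/\ell_j\rfloor$, that is, the node at that time whose part contains $W$. Thus $\nu[0]=\nu$, and $\nu[j]$ determines $\nu[i]$ for $i\ge j$.

Call $\nu$ *calm* if

$$|c_\nu-c_{\nu[j]}|^2\le25m\ell_j\qquad\text{for all }0\le j<m.$$

For any fixed $u$, the sequence $R(W_t)^2$ is nonincreasing and starts at most at $d/4$. By (2), the sum of $|c_\nu-c_{\nu[j]}|^2$ over the $d$ nodes containing $u$ is therefore at most $\ell_jd/4$. It follows that at most $d/100$ of these nodes are not calm.

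We define types, representatives $\rho_j$ and offsets $\tau_j$ for $j=m,m-1,\dots,1$, in that order. The *$j$-type* of $\nu$ consists of

- the ancestor $\nu[j]$,
- the $j$-cell of $x_\nu$, and
- the integers $\lfloor\tau_i(\nu)/\theta\rfloor$ for $j<i\le m$.

Choose one node of each $j$-type that occurs. Let $\rho_j(\nu)$ be the chosen node with the same $j$-type as $\nu$, and let

$$\tau_j(\nu)=c_{\nu[j-1]}\cdot(x_{\rho_j(\nu)}-x_\nu).$$

Centers are convex combinations of targets, so $|\tau_j(\nu)|\le2$. The number $N_j$ of $j$-types with a given ancestor is therefore at most $2^{\kappa\ell_{j-1}}(4/\theta+2)^m$. Since $\kappa\ge25m/\theta^2$, we get

$$\log(N_j+1)\le2\kappa\ell_{j-1}.\tag{4}$$

Fix a node $\nu$. For a nonempty set $S=\{j_1<\dots<j_a\}\subseteq\{1,\dots,m\}$, let $\nu^0=\nu$ and $\nu^i=\rho_{j_i}(\nu^{i-1})$. Put

$$x_S=x_{\nu^a},\qquad\tau_S=\sum_{j\in S}\tau_j(\nu).$$

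For $j=\max S$, the node $\nu^a$ is one of the chosen nodes at scale $j$, and $\nu^a[j]=\nu[j]$.

**Lemma 7** *Let $\nu=(t,W)$ be calm and let $S$ be nonempty. Given $u\in W$, with probability at least $1-\delta$ we have*

$$|u\cdot x_S-u\cdot x_\nu-\tau_S|\le3m\theta.\tag{5}$$

**Proof:** Consider step $i$. Let $j=j_i$ and $z^i=x_{\nu^i}-x_{\nu^{i-1}}$. The two examples lie in the same $j$-cell, so

$$|z^i|\le\frac{\Lambda}{\sqrt{\kappa\ell_{j-1}}}\le\frac{\theta}{5\sqrt{m\ell_{j-1}}}.$$

All earlier steps were taken at scales below $j$. They preserve both the ancestor at scale $j-1$ and the rounded value of $\tau_j$. Consequently

$$c_{\nu[j-1]}\cdot z^i=\tau_j(\nu^{i-1})\qquad\text{and}\qquad|\tau_j(\nu^{i-1})-\tau_j(\nu)|\le\theta.$$

Calmness and the Cauchy–Schwarz inequality give $|(c_\nu-c_{\nu[j-1]})\cdot z^i|\le\theta$.

Summing over $i$, the vector $z=x_S-x_\nu$ satisfies $|c_\nu\cdot z-\tau_S|\le2m\theta$ and $|z|\le m\theta/5$. It is determined by $\nu$ and $S$, so Lemma 5(b) completes the proof. ■

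### 4.2 CANCELING THE OFFSETS

Call $\nu=(t,W)$ *balanced* if each value of $y_t$ has probability greater than $\delta$ given $u\in W$.

**Lemma 8** *For every calm balanced node $\nu=(t,W)$ there is a nonempty $S$ such that*

$$\Pr[\mathrm{sign}(u\cdot x_S)=y_t\mid u\in W]\ge1-\delta.$$

**Proof:** Let $\zeta=3m\theta$ and consider any nonempty $S$. Since $\nu$ is balanced, some $u\in W$ satisfies both (5) and $u\cdot x_\nu\ge\gamma$. As $u\cdot x_S\le1$, this gives $\tau_S\le1-\gamma+\zeta$. Using the other label as well, we obtain

$$|\tau_S|\le1-\gamma+\zeta.$$

Now list the number $0$, the partial sums of the nonnegative offsets $\tau_j(\nu)$, and the absolute values of the partial sums of the negative offsets. The list has $m+1$ entries, all in $[0,1-\gamma+\zeta]$. The difference of any two entries is $\pm\tau_S$ for some nonempty $S$. Hence some nonempty $S$ has $|\tau_S|\le(1-\gamma+\zeta)/m$.

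Whenever (5) holds for this $S$,

$$|u\cdot x_S-u\cdot x_\nu|\le\frac{1-\gamma+(m+1)\zeta}{m}<\frac{1-\gamma+\Delta}{m}=2\gamma.$$

Both $u\cdot x_S$ and $u\cdot x_\nu$ have absolute value at least $\gamma$, so they have the same sign. ■

### 4.3 THE MISTAKE BOUND

**Theorem 9** *Let $(U,X)$ be a pair in $\Re^n$ with margin $\gamma$ and VC dimension $V$. If $m$ is a positive integer and $\Delta=(2m+1)\gamma-1>0$, then*

$$M\le\left(\frac{Cm^3}{\Delta}\,\sqrt V\,n\log\frac{2n}{\gamma}\right)^{2m/(2m+1)}.$$

**Proof:** Assume $d=M\ge1$, so that $V\ge1$. We claim that $d<b^m$. Suppose otherwise.

For each $1\le j\le m$, divide the times $0,\dots,d-1$ into consecutive blocks of length $\ell_j$, the last possibly shorter. There are at most $2d/\ell_j$ blocks. For $t$ in the block starting at $t'$, let $P_{j,t}$ be the labeling that $u$ induces on the examples of the chosen scale-$j$ nodes with ancestor $(t',W_{t'})$. This is the same random variable for all $t$ in the block. By Sauer's lemma and (4),

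$$H(P_{j,t}\mid W_{t'})\le2V\kappa\ell_{j-1}.$$

Applying (3) to every block gives

$$\sum_{j=1}^m\sum_{t=0}^{d-1}I(y_t;P_{j,t}\mid W_t)\le\frac{4mV\kappa d}{b}=\frac d5.\tag{6}$$

At a calm balanced node, Lemma 8 shows that one of the $P_{j,t}$ predicts $y_t$ with error at most $\delta$. At an unbalanced node, a constant does so. Every calm node $(t,W)$ therefore satisfies

$$H(y_t\mid W_t=W)\le\frac1{100}+\sum_{j=1}^mI(y_t;P_{j,t}\mid W_t=W).$$

The nodes which are not calm contribute at most $d/100$ to the sum in Lemma 5(a). With (6) we get $d/4\le d/100+d/100+d/5$, a contradiction.

Thus $d<b^m\le(Cm^6V\Lambda^2/\Delta^2)^m$. Substituting for $\Lambda$ and solving for $d$ proves the theorem. ■

## 5 LOWER BOUNDS

All of our lower bounds use the *prefix class* of depth $d$. Its targets are the strings $\sigma\in\{0,1\}^d$, and its examples are the nonempty strings of length at most $d$. An example is positive if it is a prefix of the target.

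This class has VC dimension 1, because of two strings that can be positive together, one is a prefix of the other. It forces $d$ mistakes, because an adversary can ask for the bits of $\sigma$ one at a time. Our task is to represent it with margin $\gamma$ in as few dimensions as possible.

For $T\subseteq\{1,\dots,\ell\}$, let $\mathrm{rk}_\beta(\ell,T)$ be the least dimension containing vectors $u_\sigma$, for $\sigma\in\{0,1\}^\ell$, and $x_s$, for strings $s$ with length in $T$, such that

$$\big|u_\sigma\cdot x_s-\mathbf 1[s\text{ is a prefix of }\sigma]\big|\le\beta.$$

Taking direct sums shows that this quantity is subadditive in $T$. Random sign vectors give $2^\ell$ unit vectors in dimension $O(\ell/\beta^2)$ whose pairwise inner products are at most $\beta$ in absolute value. Hence

$$\mathrm{rk}_\beta(\ell,T)=O_\beta(|T|\,\ell).\tag{7}$$

### 5.1 TRADING MARGIN FOR DIMENSION

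**Lemma 10** *Let $\gamma<1/(2m-1)$. There is a $\beta=\beta(\gamma,m)>0$ with the following property. Suppose that $1=\ell_0,\ell_1,\dots,\ell_m=d$ are integers, each dividing the next, and that*

$$\mathrm{rk}_\beta\big(\ell_j,\{\ell_{j-1},2\ell_{j-1},\dots,\ell_j\}\big)\le L\ell_j\qquad(1\le j\le m).$$

*Then the prefix class of depth $d$ has a representation with margin $\gamma$ in dimension at most $mLd+1$.*

**Proof:** For each $j$, cut the $d$ positions into blocks of length $\ell_j$, and give each block its own copy of the assumed representation. The vector of a target is the direct sum of the vectors of all its blocks at all scales. This uses at most $mLd$ coordinates.

For an example of length $t$, let $t_j=\ell_j\lfloor t/\ell_j\rfloor$ for $j<m$, and let $t_m=0$. The intervals $(t_j,t_{j-1}]$ cut the example into $m$ pieces. Piece $j$ is either empty, or an initial part of a scale-$j$ block whose length is a multiple of $\ell_{j-1}$. The vector of the example is the sum of the vectors of its nonempty pieces.

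Let $Z$ be the number of pieces that agree with the target, counting empty pieces as agreeing. Using one more coordinate for additive constants, we obtain an inner product within $m\beta$ of $Z-m+1/2$. This number is $1/2$ for a positive example, and lies in $[1/2-m,-1/2]$ for a negative one. After normalization the margin is at least

$$\frac{1/2-m\beta}{m-1/2+m\beta},$$

which exceeds $\gamma$ for small $\beta$. ■

Lemma 10 and (7), with all ratios $\ell_j/\ell_{j-1}$ equal, give $n=O(d^{1+1/m})$. This yields $\alpha(\gamma)\ge1-2\gamma$. To match Theorem 9 we must replace $|T|$ in (7) by roughly $\sqrt{|T|}$.

### 5.2 SHARING COORDINATES BY CODED CACHING

We let the tests for different lengths share coordinates, so that each test receives interference from the others. This interference is much longer than the signal, and if it were unstructured some target would align it with the example. We arrange for it to depend on few bits of the target. It then takes so few values that a typical example is nearly orthogonal to all of them, and the remaining examples can be repaired by a small perturbation.

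The following lemma is proved in Appendix A.

**Lemma 11** *Let $k\ge2$ and $r\ge1$ be integers, and put*

$$q=k^2+k,\qquad b=q^r,\qquad A=\binom{q-1}{k}^r.$$

*If $\ell\ge Ab$ and $|T|=b$, then for $0<\beta<1$ we have*

$$\mathrm{rk}_\beta(\ell,T)\le C\beta^{-3}(4k)^r\ell.$$

Note that $(4k)^r\le4^r\sqrt b$.

**Theorem 12** *There are pairs in $\Re^n$ with margin $\gamma$, VC dimension 1 and $M=\Omega_\gamma(n^a)$, where*

*(a) $a=1-\gamma-O(\gamma/\log(1/\gamma))$ as $\gamma\to0$;*

*(b) $a=34/67$ for every $\gamma<1$;*

*(c) $a=67/100$ for every $\gamma<1/3$.*

**Proof:** In each part $r$ tends to infinity and the other parameters are fixed. The dimension bounds grow geometrically with $r$, so padding with zero coordinates gives the result for all large $n$.

(a) Let $m$ be the largest integer with $\gamma<1/(2m-1)$, so that $2m+1\ge1/\gamma$. Let $k=\lfloor\sqrt m\rfloor$, and assume that $\gamma$ is small enough that $4\le2k<m$. Put $L_0=(4k)^r$. In Lemma 10 take $\ell_j/\ell_{j-1}=L_0$ for $j\le2k$, and $\ell_j/\ell_{j-1}=b$ for $j>2k$.

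For $j\le2k$ we use (7). For $j>2k$ we may use Lemma 11, because $A\le q^{kr}\le L_0^{2k}$ implies $\ell_j\ge Ab$. Both give $L=O(L_0)$. Thus $n=O(L_0d)$, while $d\ge k^{2r(m-2k)}$. The resulting exponent satisfies

$$1-a\le\frac{\log L_0}{\log d}\le\frac{\log4k}{2(m-2k)\log k}=\frac{1+O(1/\log m)}{2m},$$

which proves (a).

(b) Take $k=7$, so that $b=56^r$, and let $\ell_1=Ab$. Since $56\binom{55}{7}\le56\cdot55^7/7!<2^{34}$, we have $2^r=\ell_1^{\,\mu}$ for a constant $\mu\in(1/34,1)$. Split $\{1,\dots,\ell_1\}$ into $A$ sets of size $b$, and apply Lemma 11 to each. This gives

$$\mathrm{rk}_\beta(\ell_1,\{1,\dots,\ell_1\})=O(L_1\ell_1),\qquad\text{where }L_1=28^rA=\ell_1^{1-\mu}.$$

Lemma 10 with $m=1$ gives $d=\ell_1$ and $n=O(\ell_1^{2-\mu})$. Finally, $1/(2-\mu)>34/67$.

(c) Keep the first scale from (b), put $\ell_2=L_1\ell_1$, and use (7) at the second scale. Lemma 10 with $m=2$ gives $d=\ell_1^{2-\mu}$ and $n=O(\ell_1^{3-2\mu})$. Finally, $(2-\mu)/(3-2\mu)>67/100$. ■

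## 6 DISCUSSION

### 6.1 THE MISTAKE EXPONENT

The least $m$ allowed in Theorem 9 satisfies $2m+1\le1/\gamma+2$. Combining Theorems 9 and 12 gives our main result.

**Theorem 13** *The mistake exponent satisfies*

$$1-\gamma-O\!\left(\frac{\gamma}{\log(1/\gamma)}\right)\le\alpha(\gamma)\le1-\frac{\gamma}{1+2\gamma},$$

*where the lower bound is for $\gamma\to0$ and the upper bound holds for all $0<\gamma\le1$. Moreover,*

$$\alpha(\gamma)\ge0.67\quad\text{for }\gamma<1/3,\qquad\frac{34}{67}\le\alpha(\gamma)\le\frac23\quad\text{for }1/3<\gamma<1.$$

Since the optimal regret over $N$ trials with arbitrary labels is $O(\sqrt{MN})$ [1], Theorem 9 also improves the dependence on $n$ in agnostic online learning.

The exponent $2/3$ in Theorem 6 cannot be lowered below $34/67$, even for convex $U$. In the construction of Theorem 12(b), the values $u\cdot x$ are within $O(\beta)$ of a $\{-1,1\}$-valued class of VC dimension 1. The Rademacher average of $\mathrm{conv}(U)$ on $N$ points is therefore $O(\beta+N^{-1/2})$. For any fixed $\xi$, a small enough $\beta$ gives $\mathrm{fat}_{\mathrm{conv}(U)}(\xi)=O(\xi^{-2})$. Boosting thus learns these classes from a number of examples independent of $n$, although they force $\Omega(n^{34/67})$ mistakes online.

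### 6.2 APPROXIMATE RANK

The $\epsilon$-rank of a $0/1$ matrix is the least rank of a real matrix within $\epsilon$ of it in every entry. Regard the rows as concepts. A matrix of $\epsilon$-rank $n$ has a representation with margin $(1-2\epsilon)/(1+2\epsilon)$ in dimension $n+1$. Conversely, a representation with this margin in dimension $n$ gives $\epsilon$-rank at most $n+1$. Theorem 9 therefore gives a superlinear rank lower bound.

**Corollary 14** *Fix $m\ge1$ and $\epsilon<m/(2m+2)$. Every $0/1$ matrix with VC dimension $V\ge1$ and mistake bound $M$ has $\epsilon$-rank*

$$\Omega\!\left(\frac{M^{1+1/(2m)}}{\sqrt V\log 2M}\right).$$

For the prefix class of depth $d$, the $\epsilon$-rank is thus $\Omega(d^{3/2}/\log d)$ for every fixed $\epsilon<1/4$. By Theorem 12(c), it is $O(d^{1.493})$ for every fixed $\epsilon>1/4$.

## 7 OPEN QUESTIONS

We have not determined $\alpha(\gamma)$ at any fixed $\gamma<1$. The simplest case is $\gamma>1/3$, where it lies between $34/67$ and $2/3$. The form of Theorem 9 and Lemma 10 also suggests that $\alpha$ may jump at every reciprocal of an odd integer greater than one.

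Theorem 9 bounds the depth of a mistake tree, so the learner it supplies is Littlestone's optimal algorithm. Under what kind of access to $U$ and $X$ can the same exponent be attained in polynomial time?

## A PROOF OF LEMMA 11

It suffices to achieve error $5\beta$ for $0<\beta<1/5$. Let $T=\{t_1<\dots<t_b\}$ and $t_0=0$. *Segment* $i$ consists of the positions in $(t_{i-1},t_i]$, and $h_i$ is its length.

**The design.** We call the indices $1,\dots,b$ *users*, and identify them with the elements of $\{1,\dots,q\}^r$. A *packet* is an $r$-tuple of $k$-subsets of $\{1,\dots,q\}$, and a *slot* is an $r$-tuple of $(k+1)$-subsets.

For a user $j$ and a slot $z$, write $j\in z$ if $j_a\in z_a$ for every coordinate $a$. In that case $z-j$ denotes the packet $(z_a\setminus\{j_a\})_a$, which we call a packet *of* $j$. Each user lies in $A$ slots and has $A$ packets. The total number of slots is $bA/(k+1)^r=k^rA$. Note also that $A\ge b$.

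**Digests.** Let $\lambda_i=\lceil(4+2h_i/A)/\beta\rceil$. For each segment $i$ and each packet $p$, choose an independent uniformly random map $\phi_{i,p}:\{0,1\}^{h_i}\to\{0,1\}^{\lambda_i}$.

The probability that two given distinct strings in $\{0,1\}^{h_i}$ collide on at least $\beta A$ of a given user's packets is at most

$$2^A2^{-\lambda_i\beta A}\le2^{-3A-2h_i}.$$

Summing over pairs of strings, segments and users gives at most $b^22^{-3A}<1$. Fix maps for which this never happens.

For a string $s$ of length $t_j$, its *digest* $s^p$ is the list of values of $\phi_{1,p},\dots,\phi_{j,p}$ on its segments. Distinct strings of length $t_j$ have equal digests on at most $\beta A$ packets of $j$.

Write $\sigma_{(j)}$ for the prefix of $\sigma$ of length $t_j$. For a fixed packet $p$, all the digests $\sigma_{(1)}^p,\dots,\sigma_{(b)}^p$ are determined by the last one, whose length in bits is

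$$\lambda=\sum_i\lambda_i\le\frac{5b+2\ell/A}{\beta}\le\frac{7\ell}{\beta A}.\tag{8}$$

**Target vectors.** Give each slot $D=\lceil C_14^r\ell/(\beta^3A)\rceil$ coordinates, where $C_1$ is sufficiently large, and let $N=AD$. The total dimension is $k^rN=O(\beta^{-3}(4k)^r\ell)$, as required.

For each user $j$, each packet $p$ of $j$ and each possible digest $\omega$, let $G(j,p,\omega)$ be an independent standard Gaussian vector in $\Re^D$. The component of $u_\sigma$ in slot $z$ is

$$\sum_{j\in z}G\big(j,\,z-j,\,\sigma_{(j)}^{z-j}\big).$$

For $s$ of length $t_j$, define the *signal*

$$v_j(s)=\big(G(j,z-j,s^{z-j})\big)_{z\ni j}\in\Re^N.$$

The restriction of $u_\sigma$ to the slots containing $j$ is

$$v_j(\sigma_{(j)})+\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}e_{j,S}(\sigma),\tag{9}$$

where $e_{j,S}(\sigma)$ collects the terms of the users $j'$ that differ from $j$ exactly in the coordinates $S$. Each slot containing $j$ has $k^{|S|}$ such users. Hence, for fixed $\sigma$, the coordinates of $e_{j,S}(\sigma)$ are independent centered Gaussians of variance $k^{|S|}$.

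A packet $p=z-j'$ used by one of these terms has $j_a\in p_a$ for $a\in S$, and $j_a\notin p_a$ for $a\notin S$. Since $q=k^2+k$, the number of such packets is

$$\binom{q-1}{k-1}^{|S|}\binom{q-1}{k}^{r-|S|}=Ak^{-|S|}.$$

Therefore, as $\sigma$ varies,

$$e_{j,S}(\sigma)\text{ takes at most }2^{\lambda Ak^{-|S|}}\text{ values.}\tag{10}$$

**Concentration.** We claim that with probability at least $9/10$ the following hold for all $j$, $S$, $\sigma$ and all $s,s'$ of length $t_j$:

$$\big|v_j(s)\cdot v_j(s')-N\,\mathbf 1[s=s']\big|\le2\beta N,\tag{11}$$

$$|e_{j,S}(\sigma)|^2\le2k^{|S|}N.\tag{12}$$

The inner product in (11) is a sum of $N$ independent terms. Each is either the square of a standard Gaussian or a product of two independent ones. The mean of the sum is $N$ if $s=s'$, and lies in $[0,\beta N]$ otherwise. The left side of (12) is $k^{|S|}$ times a sum of $N$ independent squares.

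By Bernstein's inequality [17], each instance of (11) or (12) fails with probability at most $2e^{-c\beta^2N}$. There are $2^{O(\ell)}$ instances and $\beta^2N\ge C_1\ell$, which proves the claim.

**Example vectors.** For each user $j$, consider the closed convex set

$$K_j=\Big\{g\in\Re^N:\ \Big|g\cdot\sum_Se_{j,S}(\sigma)\Big|\le\beta N\text{ for all }\sigma\Big\}.$$

Condition on the Gaussian vectors of all users other than $j$. These determine $K_j$. Suppose that they satisfy (12) for this $j$.

For a standard Gaussian $g$ and $J$ vectors of length at most $R$, the expected largest absolute inner product with $g$ is at most $R\sqrt{2\ln 2J}$. By (10), (12) and (8),

$$E\max_\sigma|g\cdot e_{j,S}(\sigma)|\le\sqrt{2k^{|S|}N}\,\sqrt{4\lambda Ak^{-|S|}}\le\sqrt{56\,\ell N/\beta}.$$

The sum of these bounds over the fewer than $2^r$ sets $S$ is at most $\beta N/2$ when $C_1\ge224$. By Markov's inequality, $K_j$ has Gaussian measure at least $1/2$.

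Each $v_j(s)$ is a standard Gaussian vector independent of the conditioning. By Gaussian isoperimetry [8], its distance from $K_j$ exceeds $\beta\sqrt N$ with probability at most $e^{-\beta^2N/2}$. A union bound over $j$ and $s$ now shows that there is an outcome in which (11) holds and every $v_j(s)$ is within $\beta\sqrt N$ of a point $\hat v_j(s)\in K_j$. (Moving a Gaussian vector into a convex set of large measure is also the basic step in [16].)

Fix such an outcome. For $s$ of length $t_j$, let $x_s$ equal $\hat v_j(s)/N$ on the slots containing $j$, and zero elsewhere. We compute $u_\sigma\cdot x_s$ from (9).

- The interference terms contribute at most $\beta$ in absolute value, because $\hat v_j(s)\in K_j$.
- In the signal term, replacing $\hat v_j(s)$ by $v_j(s)$ changes the value by at most $\beta\sqrt{1+2\beta}\le2\beta$.
- By (11), the remaining value $v_j(\sigma_{(j)})\cdot v_j(s)/N$ is within $2\beta$ of $\mathbf 1[s=\sigma_{(j)}]$.

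The total error is at most $5\beta$, and the lemma is proved. ■
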